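\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]

\def\Rset{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Equivalence of input-output models of solute transport and diffusion
with networks of prescribed structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal network of compartments with one mobile zone and symmetric diffusive
exchanges is known to be equivalent to a star (MRMT) and to a chain (MINC).
We extend this equivalence in two ways, for the same class of networks.
First, a minimal network of $n$ zones can be reproduced on any connected graph
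with $n$ vertices and arbitrary prescribed positive edge weights, by choosing
only one volume and one diffusivity per immobile zone. Each exchange rate is
then the weight of the edge times the geometric mean of two diffusivities.
The proof identifies a topological degree with a number of orderings of the
vertices. Second, when the weights are free, minimality can be dropped: a
network whose transfer function has order $n$ is equivalent to a network on a
given connected graph with $N$ vertices if and only if $h+1\le n\le N$, where
$h$ is the largest distance to the mobile zone. We also determine all the
graphs on which the equivalent network is unique up to numbering.\\

\noindent{\bf Key-words.} Mass transfer models, positive realizations,
inverse eigenvalue problems on graphs, topological degree.\\

\noindent{\bf AMS subject classifications.} 93B17, 93B15, 15A29, 15B48, 05C50.
\end{abstract}

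\section{Introduction}

In soils and fractured rocks, a solute is carried by the flow through a small
part of the pore space and reaches the rest by diffusion. The slow release of
the stored solute shapes the response of the medium to a tracer test. Two
descriptions of this storage are in common use. In the Multi-Rate Mass Transfer
model (MRMT) \cite{HG95}, each stagnant zone exchanges directly with the
flowing water. In the Multiple INteracting Continua model (MINC) \cite{PN85},
the stagnant zones form a chain. Real pore networks have branches and loops,
and part of their geometry may be known from imaging. One then wants to know
whether a measured response can be reproduced on that geometry, and whether a
tracer test can rule a geometry out.

We work in the setting of Rapaport, Rojas-Palma, de Dreuzy and Ram\'irez
\cite{RRDR}. There are $N\ge2$ zones, with volumes $V_i$, concentrations $S_i$
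and exchange rates $d_{ij}=d_{ji}\ge0$. Only zone $1$, the {\em mobile zone}, is
crossed by the flow. Units are chosen so that $V_1$ and the flow rate equal
$1$. With the inlet concentration $u$ as input and $y=S_1$ as output, the mass
balances
\[
V_i\dot S_i=\delta_{i1}(u-S_1)+\sum_{j\ne i}d_{ij}(S_j-S_i),\qquad i=1\cdots N,
\]
take the form $\dot X=AX+Bu$, $y=CX$. Here $B=e_1$ is the first vector of the
canonical basis, $C=e_1'$ is its transpose, and $A$ is as follows.

\begin{assumptions}\label{H1}
One has $A=-e_1e_1'-V^{-1}M$, where
\begin{enumerate}
\item[i.] $V=\diag(V_1,\dots,V_N)$ with $V_i>0$ and $V_1=1$,
\item[ii.] $M$ is symmetric, $M_{ij}=-d_{ij}\le0$ for $i\neq j$, and the rows
of $M$ sum to zero,
\item[iii.] the graph whose edges are the pairs $ij$ with $d_{ij}>0$ is connected.
\end{enumerate}
\end{assumptions}

We call such a system a {\em network}. Its {\em order} $n\le N$ is the number of
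poles of the transfer function $T(z)=C(zI-A)^{-1}B$, and it is {\em minimal}
when $n=N$. Two networks are {\em equivalent} when they have the same transfer
function. The main result of \cite{RRDR} is that a minimal network is
equivalent to an MRMT network and to a MINC network. The reduction to MRMT is
also studied in \cite{BDC15}, and the two forms correspond to the Foster and
Cauer forms of circuit theory.

We prove two extensions of this result, under Assumptions \ref{H1}.
\begin{itemize}
\item For a minimal network, the star and the chain can be replaced by any
connected graph with $n$ vertices and {\em any prescribed weights} $w_{ij}>0$
on its edges. There is an equivalent network with rates
$d_{ij}=w_{ij}\sqrt{D_iD_j}$, where $D_i>0$ and $D_1=1$ (Theorem
\ref{ThGeometry}). This uses $2n-2$ free parameters whatever the number of
edges, and no smooth family with fewer parameters can represent all networks of
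order $n$.
\item A network of order $n$, minimal or not, is equivalent to a network whose
graph is a given connected graph $G$ with $N$ vertices {\em if and only if}
$h+1\le n\le N$, where $h$ is the largest distance in $G$ from the mobile zone
(Theorem \ref{ThGraph}). Here the rates on the edges of $G$ are free.
\end{itemize}
Each statement contains both equivalence theorems of \cite{RRDR}.

The closest earlier results belong to the theory of inverse eigenvalue
problems. Duarte \cite{D89} constructed, on any tree, a symmetric matrix with
prescribed spectrum and a prescribed, strictly interlacing, spectrum after
deletion of a given vertex. Hassani Monfared and Shader \cite{MS13} extended
this to all connected graphs, by adding small entries to Duarte's matrix with
the implicit function theorem. These entries may be taken positive. Together
with Lemma \ref{lemSym} below, their method therefore gives the case $n=N$ of
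our second statement, and we do not claim that case as new. It does not give the
first statement, since the added entries must be small in a way that depends on
the data. Nor does it cover $n<N$, where the two spectra have common points.
Spectra with common points have been studied for complete graphs and small
graphs without sign constraints \cite{B13}, and for star graphs of Stieltjes
strings \cite{PRT13}. In those works the common eigenvalues are prescribed too,
whereas we leave them free, since they do not appear in $T$. We refer to
\cite{LL25} for the spectra of matrices with our sign pattern, and to
\cite{CCK20} for a numerical search for networks equivalent to a given system.
Topological degree was used in inverse eigenvalue problems by Friedland
\cite{F77}, for other problems than the one considered here.

Sections \ref{secPrelim} and \ref{secOrder} translate the question into a
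problem on symmetric matrices. Section \ref{secConfig} defines the structures
that we prescribe. The two theorems are proved in Sections \ref{secGeometry}
and \ref{secGraph}, and Section \ref{secExamples} gives examples.

\section{Notations and preliminary results}\label{secPrelim}

We use the following notations.
\begin{itemize}
\item $\one$ is the vector whose entries all equal $1$, and ${\cal P}_k$ is the
space of real polynomials of degree at most $k$.
\item A matrix is {\em Metzler} when its off-diagonal entries are non-negative.
The graph of a symmetric matrix $H$ has an edge $ij$ when $i\neq j$ and
$H_{ij}\ne0$.
\item In a connected graph, $\ell(i)$ is the distance from vertex $1$ to vertex
$i$, and $h=\max_i\ell(i)$ is the {\em depth}.
\item $\Omega_n$ is the set of probability measures
$\mu=\sum_{k=1}^n\gamma_k\delta_{\lambda_k}$ with $\lambda_1<\dots<\lambda_n$
and all $\gamma_k>0$. With the coordinates
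$\lambda_1,\dots,\lambda_n,\gamma_1,\dots,\gamma_{n-1}$, it is an open convex
subset of $\Rset^{2n-1}$. We put $F_\mu(z)=\sum_k\gamma_k/(z-\lambda_k)$.
\item ${\cal T}_n$ is the set of $\mu\in\Omega_n$ such that $\lambda_n<0$ and
$F_\mu(0)=1$. It is a manifold of dimension $2n-2$.
\item For a symmetric matrix $H$, the {\em spectral measure} $\mu_H$ is defined
by $F_{\mu_H}(z)=e_1'(zI-H)^{-1}e_1$. The mass of an eigenvalue is the squared
norm of the projection of $e_1$ on its eigenspace. The moments $e_1'H^ke_1$ of
$\mu_H$ are continuous in $H$ and determine $\mu_H$.
\end{itemize}

The first lemma is the Perron--Frobenius theorem \cite[Ch.~2 and 6]{BP94} in the
form that we need.

\begin{lemma}\label{lemPF}
Let $H$ be symmetric and Metzler with a connected graph. Its largest eigenvalue
$\rho$ is simple and has a positive eigenvector, so that $\rho$ is an atom of
$\mu_H$. For $\theta>\rho$, all the entries of $(\theta I-H)^{-1}$ are positive.
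\end{lemma}

\begin{lemma}\label{lemStrip}
For $\mu\in\Omega_n$, the function $F_\mu$ has $n-1$ zeros $\theta_k$. They are
simple, satisfy $\lambda_k<\theta_k<\lambda_{k+1}$, and
\[
\frac1{F_\mu(z)}=z-a-\sum_{k=1}^{n-1}\frac{r_k}{z-\theta_k}
\qquad\mbox{with } a\in\Rset,\ r_k>0 .
\]
\end{lemma}

\begin{proof}
Between two consecutive poles, $F_\mu$ decreases from $+\infty$ to $-\infty$
with a negative derivative. This gives $n-1$ simple zeros, which is the degree
of the numerator. One has $1/F_\mu=z+O(1)$ at infinity, and the residue of
$1/F_\mu$ at $\theta_k$ is $1/F_\mu'(\theta_k)<0$.
\end{proof}

We also recall the basic facts on the degree of a proper map, that is, a map
for which preimages of compact sets are compact (see \cite[Ch.~III]{OR09}).

\begin{theorem}[Sard, Brouwer]\label{ThDegree}
Let $f:U\to\Omega$ be a smooth proper map between oriented manifolds without
boundary, of the same dimension, with $\Omega$ connected. The regular values of
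$f$ form an open set whose complement has measure zero. Each regular value has
finitely many preimages, and the sum of the signs of the Jacobian at these
preimages is an integer $\deg f$ that does not depend on the regular value. In
particular, $f$ is onto when $\deg f\ne0$.
\end{theorem}

\section{About symmetrization and order}\label{secOrder}

The next lemma is a standard change of variables (compare
\cite[Observation 1.4]{LL25}). It shows that mass conservation can be recovered
from the transfer function, so that we need not impose it in our constructions.

\begin{lemma}\label{lemSym}
Let $G$ be a connected graph. The map $A\mapsto H=V^{1/2}AV^{-1/2}$ is a
bijection from the networks of order $n$ with graph $G$ onto the symmetric
Metzler matrices with graph $G$ such that $\mu_H\in{\cal T}_n$. One has
$T=F_{\mu_H}$, and the network is recovered from $H$ by
\begin{equation}\label{recover}
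s=-H^{-1}e_1,\qquad V_i=s_i^2,\qquad d_{ij}=s_iH_{ij}s_j .
\end{equation}
\end{lemma}

\begin{proof}
For a network, $H=-e_1e_1'-V^{-1/2}MV^{-1/2}$ is symmetric and Metzler with
graph $G$, and $T=F_{\mu_H}$ because $V_1=1$. The matrix $M$ is positive
semidefinite with kernel $\Rset\one$, so $H$ is negative definite. The vector
$s=V^{1/2}\one$ satisfies $Hs=-e_1$. This gives (\ref{recover}) and
$F_{\mu_H}(0)=s_1=1$.

Conversely, let $H$ be symmetric and Metzler with graph $G$ and
$\mu_H\in{\cal T}_n$. By Lemma \ref{lemPF}, its largest eigenvalue is negative
and $s=-H^{-1}e_1$ is positive. Moreover $s_1=F_{\mu_H}(0)=1$. Put
$V=\diag(s)^2$ and $M=-\diag(s)H\diag(s)-e_1e_1'$. Then
$M\one=\diag(s)e_1-e_1=0$, so Assumptions \ref{H1} hold, and
$-e_1e_1'-V^{-1}M=V^{-1/2}HV^{1/2}$.
\end{proof}

The order is bounded from below by the depth. This is the classical bound of
the eccentricity of a vertex by its number of local eigenvalues \cite{FG97}.

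\begin{lemma}\label{lemDepth}
Let $H$ be symmetric and Metzler, and let $K$ be the connected component of
vertex $1$ in its graph, of depth $h$. Then $\mu_H$ is the spectral measure of
the block of $H$ indexed by $K$, and its number $n$ of atoms satisfies
$h+1\le n\le|K|$.
\end{lemma}

\begin{proof}
The first claim and the upper bound hold because $H$ is block diagonal. The
span of the vectors $H^ke_1$, $k\ge0$, is the span of the projections of $e_1$
on the eigenspaces, so its dimension is $n$. The $i$-th entry of $H^ke_1$ is
zero when $\ell(i)>k$. When $\ell(i)=k$, it is a sum over shortest paths of
products of positive entries, hence positive. So $e_1,He_1,\dots,H^he_1$ are
linearly independent.
\end{proof}

\section{The prescribed configurations}\label{secConfig}

\begin{defi}
A {\bf geometry} is a symmetric non-negative matrix $W=(w_{ij})$ with zero
diagonal and connected graph. A network {\bf has geometry $W$} when there are
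numbers $D_i>0$, with $D_1=1$, such that
\[
d_{ij}=w_{ij}\sqrt{D_iD_j}\qquad(i\ne j).
\]
\end{defi}

Such rates arise in a finite volume scheme. The weight $w_{ij}$ is the area of
the interface between two cells divided by the distance between their centers,
$D_i$ is the diffusivity of cell $i$, and the geometric mean is used at the
interfaces. On a tree, every choice of positive rates has this form. In
particular, the MRMT and MINC networks are the networks whose geometry is the
adjacency matrix of a star centered at $1$ or of a path starting at $1$. On a
graph with edge set $E$ and $N$ vertices, a geometry imposes $|E|-N+1$ relations
on the rates.

By Lemma \ref{lemSym}, a network has geometry $W$ if and only if
\begin{equation}\label{defH}
H_{ii}=a_i,\qquad H_{ij}=w_{ij}x_ix_j\quad(i\ne j)
\end{equation}
for some $a_i\in\Rset$ and $x_i>0$ with $x_1=1$, namely $x_i=\sqrt{D_i/V_i}$.
Since the graph is connected, $H$ determines $(a,x)$.

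\begin{defi}
A {\bf connected ordering} of a connected graph $G$ is a list of all its
vertices that starts with $1$, and in which every later vertex is adjacent to
an earlier one. Their number is denoted by $\sigma(G)$.
\end{defi}

One always has $\sigma(G)\ge1$. For $n$ vertices, $\sigma(G)=1$ for the MINC
path, and $\sigma(G)=(n-1)!$ for the MRMT star and for the complete graph.

Fix $G$, and call a set $K$ of vertices {\em admissible} when it contains $1$
and induces a connected subgraph. We write $\sigma(K)$ for the number of
connected orderings of this subgraph, and $\partial K$ for the set of $v\in K$
such that $K\setminus v$ is admissible. Sorting the orderings by their last
vertex gives
\begin{equation}\label{recsigma}
\sigma(\{1\})=1,\qquad
\sigma(K)=\sum_{v\in\partial K}\sigma(K\setminus v)\quad(|K|\ge2).
\end{equation}

\section{Equivalence with a prescribed geometry}\label{secGeometry}

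Fix a geometry $W$ with graph $G$. For an admissible set $K$ with $m$ elements,
let
\[
{\cal X}_K=\{\xi=(a,x)\in\Rset^K\times(0,\infty)^K\ :\ x_1=1\},
\]
and let $H(\xi)$ be the matrix indexed by $K$ given by (\ref{defH}). Let $U_K$
be the set of $\xi\in{\cal X}_K$ such that $\mu_{H(\xi)}$ has $m$ atoms. This
means that the eigenvalues of $H(\xi)$ are simple and that no eigenvector
vanishes at vertex $1$. Hence $U_K$ is open, and
\[
\Phi_K:U_K\to\Omega_m,\qquad\Phi_K(\xi)=\mu_{H(\xi)},
\]
is an analytic map between manifolds of dimension $2m-1$. We show that it is
proper, and then compute its degree.

\begin{lemma}\label{lemLimit}
Let $\xi^k=(a^k,x^k)$ be a sequence in ${\cal X}_K$ such that
$H(\xi^k)\to H^*$, and let $K^*$ be the component of $1$ in the graph of $H^*$.
Then $K^*$ is admissible, $a^k$ converges, and $x_i^k$ has a finite positive
limit for each $i\in K^*$. If $v\in K\setminus K^*$ is adjacent in $G$ to a
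vertex of $K^*$, then $x_v^k\to0$.
\end{lemma}

\begin{proof}
The vector $a^k$ is the diagonal of $H(\xi^k)$. Every edge of the graph of $H^*$
is an edge of $G$, so $K^*$ is admissible. For an edge $ij$ of $G$ within $K$,
\[
x_j^k=\frac{H(\xi^k)_{ij}}{w_{ij}x_i^k}.
\]
Starting from $x_1^k=1$ and following edges with $H^*_{ij}>0$, we obtain
finite positive limits on $K^*$. The same formula with $i\in K^*$ and $j=v$
gives the last claim, since $H^*_{iv}=0$.
\end{proof}

\begin{prop}\label{propProper}
The map $\Phi_K$ is proper.
\end{prop}

\begin{proof}
Suppose that $\Phi_K(\xi^k)\to\mu\in\Omega_m$. The eigenvalues of the symmetric
matrix $H(\xi^k)$ are the atoms of $\Phi_K(\xi^k)$, so these matrices are
bounded. Along a subsequence they converge to a Metzler matrix $H^*$ with
$\mu_{H^*}=\mu$. Since $\mu$ has $m$ atoms, Lemma \ref{lemDepth} gives $K^*=K$.
By Lemma \ref{lemLimit}, the subsequence $\xi^k$ converges in ${\cal X}_K$, and
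its limit belongs to $U_K$.
\end{proof}

We orient ${\cal X}_K$ by the form
$da_1\wedge\bigwedge_{i\in K\setminus1}(da_i\wedge dx_i)$, which does not depend
on the order of the vertices. We orient $\Omega_1=\Rset$ in the usual way. For
$m\ge2$, the map
\[
\Gamma(\nu,\theta,\eta)=(1-\eta^2)\,\nu+\eta^2\delta_\theta,
\]
defined for $\nu\in\Omega_{m-1}$, $\theta$ larger than the atoms of $\nu$ and
$0<\eta<1$, is a diffeomorphism onto $\Omega_m$. We orient $\Omega_m$
recursively so that $\Gamma$ preserves orientation.

The idea for computing the degree is to give a very small mass to the largest
atom. The Perron--Frobenius theorem then forces exactly one vertex to be nearly
detached from the others, and the degree obeys the recursion (\ref{recsigma}).

\begin{prop}\label{propDegree}
For every admissible set $K$, one has $\deg\Phi_K=\sigma(K)$.
\end{prop}

\begin{proof}
For $K=\{1\}$, the map is the identity of $\Rset$. Let $m=|K|\ge2$. By Theorem
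\ref{ThDegree}, there is $\nu\in\Omega_{m-1}$ that is a regular value of
$\Phi_{K\setminus v}$ for all $v\in\partial K$. The set
\[
\Sigma=\{(v,\bar\xi)\ :\ v\in\partial K,\ \Phi_{K\setminus v}(\bar\xi)=\nu\}
\]
is finite. Fix $\theta$ larger than the atoms of $\nu$, and put
$\mu_\epsilon=\Gamma(\nu,\theta,\epsilon)$. We describe all the solutions of
$\Phi_K(\xi)=\mu_\epsilon$ for small $\epsilon>0$.

\medskip\noindent{\em Step 1: each element of $\Sigma$ gives one solution.}
Let $(v,\bar\xi)\in\Sigma$. Write $\xi=(\hat\xi,a_v,x_v)$ with
$\hat\xi\in{\cal X}_{K\setminus v}$, and allow $x_v$ to take any real value in
(\ref{defH}). At the point $\xi^*=(\bar\xi,\theta,0)$, the matrix $H(\xi^*)$ is
the direct sum of $H(\bar\xi)$ and of the scalar $\theta$. Its eigenvalues are
simple, so eigenvalues and unit eigenvectors are analytic near $\xi^*$. Let
$\lambda(\xi)$ be the largest eigenvalue, $\varphi(\xi)$ its unit eigenvector
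with $\varphi_v>0$, and $\eta(\xi)=\varphi_1(\xi)$. The other $m-1$ eigenvalues
keep positive masses near $\xi^*$. Hence
\[
\mu_{H(\xi)}=(1-\eta(\xi)^2)\,\hat\nu(\xi)+\eta(\xi)^2\delta_{\lambda(\xi)},
\]
where $\hat\nu(\xi)\in\Omega_{m-1}$ is analytic in $\xi$. The map
$\Psi=(\hat\nu,\lambda,\eta)$ satisfies, near $\xi^*$,
\begin{equation}\label{face}
\Psi(\hat\xi,a_v,0)=(\Phi_{K\setminus v}(\hat\xi),\,a_v,\,0).
\end{equation}
Let $g$ be the vector with entries $w_{jv}x_j$, $j\in K\setminus v$. It is
non-negative, and it is non-zero because $K$ is admissible. The rows of
$H(\xi)\varphi=\lambda\varphi$ indexed by $K\setminus v$ give
\begin{equation}\label{eta}
\eta(\xi)=x_v\cdot\varphi_v\;e_1'\big(\lambda I-H(\hat\xi)\big)^{-1}g .
\end{equation}
Near $\xi^*$, the number $\lambda$ exceeds all the eigenvalues of $H(\hat\xi)$.
By Lemma \ref{lemPF}, the factor of $x_v$ in (\ref{eta}) is positive. So $\eta$
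has the sign of $x_v$, and $\partial\eta/\partial x_v>0$ at $\xi^*$. Together
with (\ref{face}), this gives
\[
D\Psi(\xi^*)=\left[\begin{array}{ccc}
D\Phi_{K\setminus v}(\bar\xi)&0&\star\\
0&1&\star\\
0&0&\partial\eta/\partial x_v
\end{array}\right].
\]
Thus $\Psi$ is a diffeomorphism from a neighborhood $O$ of $\xi^*$ onto a
neighborhood of $(\nu,\theta,0)$, and its Jacobian on $O$ has the sign of the
Jacobian of $\Phi_{K\setminus v}$ at $\bar\xi$. On
$O\cap{\cal X}_K=O\cap\{\eta>0\}$ one has $\Phi_K=\Gamma\circ\Psi$. For small
$\epsilon>0$, the equation $\Phi_K(\xi)=\mu_\epsilon$ therefore has exactly one
solution in $O$, namely $\Psi^{-1}(\nu,\theta,\epsilon)$. It is a regular point
of $\Phi_K$, with the same sign as $\bar\xi$ for $\Phi_{K\setminus v}$.

The points $\xi^*$ attached to different elements of $\Sigma$ are distinct, so
the neighborhoods $O$ can be taken pairwise disjoint.

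\medskip\noindent{\em Step 2: there is no other solution.}
Otherwise, there are $\epsilon_k\to0$ and points $\xi^k$ outside all these
neighborhoods with $\Phi_K(\xi^k)=\mu_{\epsilon_k}$. The spectrum of $H(\xi^k)$
consists of $\theta$ and of the atoms of $\nu$. Along a subsequence, $H(\xi^k)$
converges to a Metzler matrix $H^*$ with the same spectrum and with
$\mu_{H^*}=\nu$. The largest eigenvalue $\theta$ of $H^*$ is not an atom of
$\nu$, so $K^*\ne K$ by Lemma \ref{lemPF}. On the other hand, $|K^*|\ge m-1$ by
Lemma \ref{lemDepth}. Hence $K^*=K\setminus v$ for some $v\in\partial K$.

By Lemma \ref{lemLimit}, the coordinates of $\xi^k$ on $K\setminus v$ converge
to some $\bar\xi\in{\cal X}_{K\setminus v}$, and $x_v^k\to0$. The block
$H(\bar\xi)$ of $H^*$ has spectral measure $\nu$, so $(v,\bar\xi)\in\Sigma$. Its
eigenvalues are the atoms of $\nu$, so the remaining eigenvalue $H^*_{vv}$ is
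$\theta$. Thus $\xi^k\to(\bar\xi,\theta,0)$, which is a contradiction.

\medskip
For small $\epsilon>0$, the measure $\mu_\epsilon$ is therefore a regular value
of $\Phi_K$, and summing the signs gives
\[
\deg\Phi_K=\sum_{v\in\partial K}\deg\Phi_{K\setminus v}.
\]
We conclude by induction with (\ref{recsigma}).
\end{proof}

We can now state our first main result.

\begin{theorem}\label{ThGeometry}
Let $W$ be any geometry on $n\ge2$ zones, with graph $G$. Every minimal network
of $n$ zones that fulfills Assumptions \ref{H1} is equivalent to a network with
geometry $W$.

Moreover, when its spectral measure lies in a certain open dense subset of full
measure of ${\cal T}_n$, depending on $W$, the number of equivalent networks with
geometry $W$ is finite and at least $\sigma(G)$.
\end{theorem}

\begin{proof}
Let $K$ be the set of all vertices and $\mu\in{\cal T}_n$ the spectral measure of
the network. By Lemma \ref{lemSym} and (\ref{defH}), the equivalent networks with
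geometry $W$ are in bijection with the solutions of $\Phi_K(\xi)=\mu$. By
Propositions \ref{propProper} and \ref{propDegree}, $\Phi_K$ is proper of degree
$\sigma(G)\ge1$. It is therefore onto, and each regular value has a finite number
of preimages, which is at least $\sigma(G)$.

It remains to check that almost every point of the hypersurface ${\cal T}_n$ is a
regular value. Adding a constant to all the $a_i$ translates $\Phi_K(\xi)$ by that
constant, so the set of regular values is invariant under translations. For any
$\mu\in\Omega_n$, the function $F_\mu$ decreases from $+\infty$ to $0$ on
$(\lambda_n,+\infty)$ with a non-zero derivative. Hence exactly one translate of
$\mu$ lies in ${\cal T}_n$, and translation defines a diffeomorphism from
${\cal T}_n\times\Rset$ onto $\Omega_n$. The claim follows from Theorem
\ref{ThDegree} and Fubini's theorem.
\end{proof}

\begin{remark}
By the surjectivity of $\Phi_K$ and Lemma \ref{lemSym}, every element of
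${\cal T}_n$ comes from a network. Since $\dim{\cal T}_n=2n-2$, Sard's theorem
shows that no smooth family with fewer parameters than
$V_2,\dots,V_n,D_2,\dots,D_n$ can represent all networks of order $n$.
\end{remark}

In the language of matrices, we obtain the following strengthening of the
theorems of \cite{D89,MS13}.

\begin{coro}
Let $W$ be a geometry of size $n$ and let
$\lambda_1<\theta_1<\lambda_2<\dots<\theta_{n-1}<\lambda_n$. There are a real
diagonal matrix $\Delta$ and a positive diagonal matrix $Y$, with $Y_{11}=1$,
such that $H=\Delta+YWY$ has the eigenvalues $\lambda_k$, and the matrix
$\tilde H$ obtained by deleting its first row and column has the eigenvalues
$\theta_k$.
\end{coro}

\begin{proof}
By interlacing, $\prod_k(z-\theta_k)/\prod_k(z-\lambda_k)$ has positive residues,
with sum $1$. It is thus $F_\mu$ for some $\mu\in\Omega_n$. Take $H$ with
$\mu_H=\mu$ from the surjectivity of $\Phi_K$, and use
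$F_{\mu_H}=\det(zI-\tilde H)/\det(zI-H)$.
\end{proof}

\section{Equivalence with a prescribed graph}\label{secGraph}

We now allow the number of zones to exceed the order. Let $G$ be a connected
graph with $N$ vertices, edge set $E$ and depth $h$. Let $\mu\in\Omega_n$ with
$h+1\le n\le N$, and write $F_\mu=q/p$, where $p$ and $q$ are monic of degrees
$n$ and $n-1$.

As in \cite{MS13}, we first solve the problem on a spanning tree and then add the
missing edges. When $n<N$ there is a new difficulty: $N-n$ eigenvalues must stay
invisible from the mobile zone, a property that a general perturbation destroys.
We handle it by writing the problem as a system of polynomial identities, and by
choosing a tree solution at which this system is regular.

For each $i\ne1$, choose a neighbor $\pi(i)$ with $\ell(\pi(i))=\ell(i)-1$. This
defines a spanning tree, in which $i$ is a {\em child} of $\pi(i)$. Let $N_i$ and
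$h_i$ be the number of vertices and the depth of the subtree rooted at $i$. The
next construction is Duarte's recursion \cite{D89}, with poles shared between
branches as in \cite{PRT13}. The requirement that the poles be {\em consecutive}
is what will give regularity.

\begin{lemma}\label{lemTree}
There are real numbers $a_i$, numbers $b_i>0$ $(i\ne1)$, and functions
$F_i=F_{\mu_i}$, where the $\mu_i$ are finitely supported probability measures
and $\mu_1=\mu$, such that for every vertex $i$
\begin{equation}\label{rectree}
\frac1{F_i(z)}=z-a_i-\sum_{j:\,\pi(j)=i}b_j^2F_j(z).
\end{equation}
The poles of $F_j$ are consecutive zeros of $F_{\pi(j)}$, and each zero of $F_i$
is a pole of $F_j$ for at least one child $j$ of $i$.
\end{lemma}

\begin{proof}
We go down the tree, and keep the property that the number $n_i$ of poles of
$F_i$ satisfies $h_i+1\le n_i\le N_i$. It holds for $i=1$. If $i$ is a leaf, then
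$n_i=1$ and $1/F_i=z-a_i$.

Otherwise, put $n_j=\min(N_j,n_i-1)$ for each child $j$ of $i$. Then
$h_j+1\le n_j\le N_j$, since $n_i-1\ge h_i\ge h_j+1$. Moreover
$\sum_jn_j\ge n_i-1$, because either some $n_j$ equals $n_i-1$, or
$\sum_jn_j=\sum_jN_j=N_i-1$. Apply Lemma \ref{lemStrip} to $F_i$, and let $a_i$
be the constant that it provides. The $n_i-1$ zeros $\theta_k$ can be covered by
blocks $I_j$, one for each child, where $I_j$ consists of $n_j$ consecutive zeros
and the blocks may overlap. Divide each $r_k$ into equal parts $r_{jk}$ among the
children $j$ such that $\theta_k\in I_j$, and set
\[
b_j^2=\sum_{\theta_k\in I_j}r_{jk},\qquad
F_j(z)=\frac1{b_j^2}\sum_{\theta_k\in I_j}\frac{r_{jk}}{z-\theta_k}.
\qedhere
\]
\end{proof}

Define recursively
\[
\bar P_1=q,\qquad \bar P_j=b_jF_j\bar P_{\pi(j)}\quad(j\ne1).
\]
Multiplying (\ref{rectree}) by $\bar P_i$ gives
\begin{equation}\label{polytree}
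(z-a_i)\bar P_i-\sum_{j:\,\pi(j)=i}b_j\bar P_j=
\begin{cases}b_i\bar P_{\pi(i)}&(i\ne1),\\ p&(i=1).\end{cases}
\end{equation}
Let $Z_i$ be the set of zeros of $\bar P_i$, and $J_i$ the smallest closed
interval that contains the poles of $F_i$. Put $R_1=\emptyset$ and, for $i\neq1$,
let $R_i$ be the set of points of $Z_{\pi(i)}$ that are not poles of $F_i$.

\begin{lemma}\label{lemSimple}
Each $\bar P_i$ is a polynomial of degree $n-1-\ell(i)$ with simple real zeros.
The set $R_i$ is disjoint from $J_i$, and $Z_i$ is the disjoint union of $R_i$
and of the set of zeros of $F_i$. If $j$ is a child of $i$, then $R_i\subset R_j$.
\end{lemma}

\begin{proof}
For $i=1$, the claims on $\bar P_i$, $R_i$ and $Z_i$ follow from Lemma
\ref{lemStrip}. Suppose that they hold for $i$, and let $j$ be a child of $i$.
The poles of $F_j$ are simple, and are simple zeros of $\bar P_i$. So $\bar P_j$
is a polynomial of degree $\deg\bar P_i-1$. Its zeros, counted with multiplicity,
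are the points of $R_j$ together with the zeros of $F_j$.

The set $R_j$ consists of $R_i$ and of the zeros of $F_i$ that are not poles of
$F_j$. The points of $R_i$ lie outside $J_i$, which contains $J_j$. The other
points of $R_j$ lie outside $J_j$ because the poles of $F_j$ are consecutive
zeros of $F_i$. Since the zeros of $F_j$ are simple and belong to $J_j$, the
zeros of $\bar P_j$ are simple.
\end{proof}

Let $t$ be a vector indexed by the $|E|-N+1$ edges of $G$ that are not in the
tree. Let $W(t)$ be the symmetric matrix with entry $b_j$ on the edge $j\pi(j)$,
the entries of $t$ on the other edges of $G$, and zeros elsewhere. We take as
unknowns
\[
L_i=\alpha_iz+\beta_i\in{\cal P}_1\quad(i=1\cdots N),\qquad
P_i\in{\cal P}_{n-1-\ell(i)}\quad(i=2\cdots N).
\]
We fix $P_1=q$ and consider the equations
\begin{equation}\label{system}
{\cal E}_i(t,L,P):=L_iP_i-\sum_jw_{ij}(t)P_j-\delta_{i1}\,p=0,\qquad i=1\cdots N.
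\end{equation}
Adjacent vertices of $G$ satisfy $\ell(j)\ge\ell(i)-1$, so ${\cal E}_i$ takes its
values in ${\cal P}_{n-\ell(i)}$. By (\ref{polytree}), a solution is given by
$t=0$, $\bar L_i=z-a_i$ and $\bar P_i$.

\begin{prop}\label{propOnto}
At $(0,\bar L,\bar P)$, the differential of ${\cal E}=({\cal E}_i)_i$ with respect
to $(L,P)$ is onto $\prod_i{\cal P}_{n-\ell(i)}$.
\end{prop}

\begin{proof}
Let $\psi_i$ be linear forms on ${\cal P}_{n-\ell(i)}$ such that
$(f_i)_i\mapsto\sum_i\psi_i(f_i)$ vanishes on the range of this differential. We
show that they are all zero.

Varying $L_i$ shows that $\psi_i$ vanishes on $\bar P_i\,{\cal P}_1$. By Lemma
\ref{lemSimple}, this is the space of elements of ${\cal P}_{n-\ell(i)}$ that
vanish on $Z_i$. Hence
\[
\psi_i(f)=\sum_\zeta y_i(\zeta)f(\zeta)
\]
for a function $y_i:\Rset\to\Rset$ supported in $Z_i$. For $i\ne1$, put
\[
\omega_i(\zeta)=(\zeta-a_i)y_i(\zeta)-b_iy_{\pi(i)}(\zeta)
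-\sum_{j:\,\pi(j)=i}b_jy_j(\zeta).
\]
Varying $P_i$ shows that
\begin{equation}\label{orth}
\sum_\zeta\omega_i(\zeta)f(\zeta)=0\qquad\mbox{for all }f\in{\cal P}_{n-1-\ell(i)}.
\end{equation}
The function $F_i$ is finite and non-zero on $R_i$, since $R_i$ avoids $J_i$. We
prove the following statement for all $i\ne1$, going up from the leaves:
\[
(\ast_i)\qquad y_i\mbox{ and }y_{\pi(i)}\mbox{ are supported in }R_i,
\mbox{ and }\ y_i=b_iF_i\,y_{\pi(i)}\mbox{ on }R_i .
\]

Let $i$ be a vertex such that $(\ast_j)$ holds for all its children $j$, if any.
A zero of $F_i$ is a pole of some $F_j$, so it is not in $R_j$, and $y_i$
vanishes there by $(\ast_j)$. Therefore
\begin{equation}\label{support}
y_i\mbox{ is supported in }R_i .
\end{equation}
By $(\ast_j)$ and $R_i\subset R_j$, each $y_j$ is then supported in $R_i$ too,
where it equals $b_jF_jy_i$. If $i\ne1$, we deduce from (\ref{rectree}) that
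\[
\omega_i=\frac{y_i}{F_i}-b_iy_{\pi(i)}\ \mbox{ on }R_i,\qquad
\omega_i=-b_iy_{\pi(i)}\ \mbox{ outside }R_i .
\]
In particular, $\omega_i$ is supported in $Z_{\pi(i)}$. This set has $n-\ell(i)$
elements, which is the dimension of ${\cal P}_{n-1-\ell(i)}$. By Lagrange
interpolation, (\ref{orth}) forces $\omega_i=0$. This proves $(\ast_i)$.

Finally, (\ref{support}) also applies to $i=1$. As $R_1$ is empty, $y_1=0$. The
relations $(\ast_i)$, read down the tree, give $y_i=0$ for all $i$.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{ThGraph}
Consider a network of order $n$ that fulfills Assumptions \ref{H1}, minimal or
not. Let $G$ be a connected graph with $N\ge2$ vertices, edge set $E$ and depth
$h$. There is an equivalent network whose graph is exactly $G$ if and only if
\[
h+1\le n\le N .
\]
In that case there is a family of such networks, pairwise distinct, that depends
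analytically on $|E|-n+1$ real parameters.
\end{theorem}

\begin{proof}
The condition is necessary by Lemmas \ref{lemSym} and \ref{lemDepth}. Assume that
it holds, and apply the above construction to the spectral measure
$\mu\in{\cal T}_n$ of the network.

The unknowns $(L,P)$ range over a space of dimension $2N+\sum_{i\ge2}(n-\ell(i))$,
and ${\cal E}$ takes its values in a space of dimension
$N+n+\sum_{i\ge2}(n-\ell(i))$. The difference is $N-n$. By Proposition
\ref{propOnto} and the implicit function theorem, the solutions of (\ref{system})
near $(0,\bar L,\bar P)$ are parametrized analytically and injectively by $t$ and
by $N-n$ further coordinates. We keep those for which all the entries of $t$ are
positive. They depend on $(|E|-N+1)+(N-n)=|E|-n+1$ parameters.

For such a solution, the $\alpha_i$ are close to $1$, hence positive. The
coefficient of $z^n$ in ${\cal E}_1$ gives $\alpha_1=1$. With
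$\Lambda=\diag(\alpha_i)$, the matrix
\[
H=\Lambda^{-1/2}\big(W(t)-\diag(\beta_i)\big)\Lambda^{-1/2}
\]
is symmetric and Metzler with graph $G$. Equations (\ref{system}) read
\begin{equation}\label{pencil}
\Lambda^{1/2}(zI-H)\Lambda^{1/2}P=p\,e_1 ,
\end{equation}
where $P=(P_1,\dots,P_N)'$. Hence $e_1'(zI-H)^{-1}e_1=P_1/p=q/p$, that is
$\mu_H=\mu$. Lemma \ref{lemSym} provides an equivalent network with graph $G$,
which depends analytically on $H$.

Different solutions give different networks. Indeed, $\alpha_1=1$ and
$H_{j\pi(j)}=b_j/\sqrt{\alpha_j\alpha_{\pi(j)}}$ show that $H$ determines
$\Lambda$. It then determines $t$ and the $\beta_i$, and finally $P$ by
(\ref{pencil}).
\end{proof}

We end with the question of uniqueness. Call {\em broom} a tree made of a path
starting at vertex $1$, possibly reduced to that vertex, and of one or more
leaves attached to the last vertex of the path. Up to the numbering of the
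immobile zones, there are $n-1$ brooms with $n$ vertices, one for each depth. The
MRMT star has depth $1$ and the MINC path has depth $n-1$.

\begin{coro}\label{coroBroom}
Consider a network of order $n$ that fulfills Assumptions \ref{H1}, and a
connected graph $G$. There is exactly one equivalent network with graph $G$, up
to the numbering of the immobile zones, if and only if $G$ is a broom with $n$
vertices.
\end{coro}

\begin{proof}
By Theorem \ref{ThGraph}, existence requires $N\ge n$ and uniqueness requires
$|E|=n-1$. Since $|E|\ge N-1$, we may assume that $G$ is a tree with $n$ vertices.

We count the solutions $H$ along Duarte's recursion. Let $F_i$ be the $(i,i)$
entry of the resolvent of the block of $H$ indexed by the subtree rooted at $i$.
It has at most $N_i$ poles, and the Schur complement formula gives
(\ref{rectree}) with $a_i=H_{ii}$ and $b_j=H_{j\pi(j)}$. Suppose that $F_i$ has
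$N_i$ poles, as is the case for $i=1$. Then its $N_i-1$ zeros must be partitioned
among the children $j$ of $i$, into sets of sizes $N_j$. By Lemma \ref{lemStrip},
each partition gives exactly one choice of $a_i$, $b_j$ and $F_j$, and $F_j$ has
$N_j$ poles. The number of solutions is thus the product over $i$ of the
multinomial coefficients $(N_i-1)!/\prod_{\pi(j)=i}N_j!$. This product is
$\sigma(G)$, because a connected ordering of the subtree rooted at $i$ consists
of $i$ followed by a shuffle of connected orderings of the subtrees of its
children.

The group ${\cal G}$ of automorphisms of $G$ that fix $1$ acts freely on the
connected orderings. It also acts freely on the solutions: a permutation matrix
that commutes with $H$ and fixes $e_1$ fixes all the vectors $H^ke_1$, and these
span $\Rset^n$. So both actions have $\sigma(G)/|{\cal G}|$ orbits. For a broom,
two connected orderings differ only by a permutation of the final leaves, and
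there is one orbit. In any other tree, some vertex has two children $j$ and $k$
such that $j$ has a child $j'$. The path from $1$ to that vertex can be continued
by $j,j',k$ or by $j,k,j'$, and then completed to a connected ordering. The two
sequences of distances to $1$ differ, so there are at least two orbits.
\end{proof}

\section{Examples and discussion}\label{secExamples}

Both examples start from the MRMT network with volumes $V_1=1$, $V_2=2$, $V_3=1$
and rates $d_{12}=d_{13}=2$. It has order $3$, with
\[
T(z)=\frac{z^2+3z+2}{z^3+8z^2+11z+2},\qquad
\frac1{T(z)}=z+5-\frac2{z+1}-\frac4{z+2}.
\]

\subsection{Example 1}

We prescribe a geometry on the triangle, and put $w=w_{23}/(w_{12}w_{13})$. Then
(\ref{defH}) amounts to $H_{23}=wH_{12}H_{13}$ with $H_{12},H_{13}>0$. The matrix
$H$ has the transfer function $T$ if and only if $H_{11}=-5$,
$(H_{12},H_{13})=\sqrt6\,(\cos\phi,\sin\phi)$ for some $\phi\in(0,\pi/2)$, and the
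immobile block of $H$, written in the basis $(\cos\phi,\sin\phi)$,
$(-\sin\phi,\cos\phi)$, is
\[
\frac13\left[\begin{array}{cc}-5&\pm\sqrt2\\ \pm\sqrt2&-4\end{array}\right].
\]
This gives $H_{23}=-\frac16\sin2\phi\pm\frac{\sqrt2}3\cos2\phi$, and the
constraint of the geometry becomes
\[
\cot2\phi=\pm\frac{18w+1}{2\sqrt2}.
\]
For every $w>0$ there are exactly two solutions, in agreement with $\sigma(G)=2$.
They tend to the two numberings of the MRMT network as $w\to0$, and to the two
numberings of the MINC network as $w\to\infty$.

\subsection{Example 2}

We now prescribe the graph with edges $12$, $14$, $24$ and $23$. It has $N=4$ and
$h=2$, so Theorem \ref{ThGraph} gives a two-parameter family of networks with the
transfer function $T$. One network on this graph is
\[
V_2=\tfrac32,\quad V_3=\tfrac3{10},\quad V_4=\tfrac65,\qquad
d_{12}=d_{14}=2,\quad d_{24}=\tfrac45,\quad d_{23}=\tfrac9{20}.
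\]
Substitution in the mass balances shows that its transfer functions from $u$ to
$S_1,\dots,S_4$ are
\[
\frac{z^2+3z+2}{p(z)},\qquad\frac{\frac43z+2}{p(z)},\qquad\frac2{p(z)},\qquad
\frac{\frac53z+2}{p(z)},
\]
where $p(z)=z^3+8z^2+11z+2$. The first one is $T$. The four are distinct, so this
network does not come from splitting a zone of a smaller network into zones of
equal concentration.

On a larger scale, take a $3\times3$ square grid. With the mobile zone at the
center, it represents exactly the transfer functions of orders $3$ to $9$. With
the mobile zone at a corner, it represents exactly those of orders $5$ to $9$.
For order $9$, the twelve weights of the grid can be prescribed arbitrarily.

\begin{remark}
Theorem \ref{ThGeometry} fails if the geometric mean is replaced by the harmonic
mean. On a path of four zones with unit weights, the rule
$2/d_{ij}=1/D_i+1/D_j$ implies $1/d_{23}<1/d_{12}+1/d_{34}$. A MINC network that
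violates this inequality has order $4$ by Lemma \ref{lemDepth}. By Corollary
\ref{coroBroom}, it is equivalent to no other network on the same path.
\end{remark}

\section{Conclusion}

For networks with one mobile zone and symmetric exchanges, the star and the chain
are two instances of a general fact. A minimal network can be reproduced on every
connected weighted graph of the same size, by adjusting one volume and one
diffusivity per immobile zone. If the weights are free, the only obstructions to
reproducing a network on a given connected graph are too few vertices and too
large a depth. What singles out MRMT and MINC is uniqueness, a property that they
share only with the other brooms.

For applications, this means that an exact conservative tracer test of order $n$
says two things about the graph of the medium, and nothing more: it has at least
$n$ zones, and no zone is more than $n-1$ exchanges away from the mobile one.
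Further conclusions need further information, such as bounds on the volumes and
diffusivities, which we have not imposed.

Two questions remain open. When $n<N$, our proof provides the geometries $W(t)$
with $t$ small, and we do not know whether every geometry of depth at most $n-1$
can be prescribed. Also, Theorem \ref{ThGeometry} is an existence result, and an
efficient algorithm for graphs with cycles is still to be found.

\end{document}
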